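# On Multi-Cause Causal Inference with Smooth Outcomes: Identification, Thresholds, and Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several causes share a hidden confounder, can their joint distribution be used to remove the confounding? Existing counterexamples have been read as showing that this requires a restricted functional form, auxiliary variables, or many causes with no effect. We show that, in factor models with additive noise, smoothness generically suffices. If no part of the confounder acts on a single cause, then for almost every noise distribution the intervention distribution is identified among all outcome models that are sufficiently smooth in the causes. The confounder may be continuous, and may modify the effects arbitrarily. Conversely, a single-cause confounder with a regular density prevents identification for every noise distribution. We also find the exact smoothness threshold for linear factor models, and show that, given the factor model, causal effects can be estimated at nearly the parametric rate.

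## 1 INTRODUCTION

An unobserved confounder usually makes it impossible to tell causal effects from spurious associations. Wang and Blei (2019) proposed a way around this difficulty for studies with multiple causes. If every confounder affects more than one cause, then confounding leaves a trace in the dependence among the causes, and a factor model might recover enough of it to adjust.

D'Amour (2019) showed that this argument fails. Even when the factor model is known, the data do not determine how the outcome depends on the confounder given the causes. In particular, they can always be explained by a model in which the outcome ignores the confounder. He concluded that identification in this setting needs parametric assumptions on the outcome, and recommended proxies or sensitivity analysis instead.

That impossibility theorem allows every outcome model, however irregular. Nonparametric statistics ordinarily assumes that regression functions have some number of derivatives. In this paper, we ask what happens when smoothness in the causes is the only restriction on the outcome. For factor models with additive noise, we prove four results.

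1. If there is no single-cause confounder, the intervention distribution is identified for almost every noise distribution (Theorem 1). Two causes are enough for a continuous scalar confounder.
2. If there is a regular single-cause confounder, it is identified for no noise distribution (Theorem 2). For analytic factor models, these two cases are exhaustive.
3. In linear models with $d$ factors and noise with Fourier decay of order $\gamma$, the number of derivatives needed is exactly $(d+1)\gamma-1/2$, apart from the boundary case (Theorem 3).
4. Given the factor model, an outcome regression with $s$ derivatives can be estimated uniformly at rate $n^{-1/2+O(1/s)}$ without observing the confounder (Theorem 4).

Thus, a geometric form of Wang and Blei's assumption is the dividing line for identification, although their adjustment procedure is not what achieves it. The number of causes is fixed, positivity holds, and the confounder of a given unit is never recovered. The information comes from the fine structure of the noise densities, which a smooth outcome model cannot imitate. Gaussian noise has no such structure, and belongs to the exceptional set.

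## 2 RELATED WORK

The multi-cause proposal was also examined by Ogburn et al. (2019), Imai and Jiang (2019), and Grimmer et al. (2023). The closest positive results are due to Miao et al. (2023). They leave the form of the outcome model free, but need either an auxiliary variable with an exclusion restriction, or that more than half of the confounded causes have no effect. Other results restrict the outcome to a binary choice model (Kong et al., 2022), or to a linear model in known features with a categorical confounder (Saha et al., 2026). Zheng et al. (2021) obtain bounds from copula assumptions. We use none of these restrictions.

Contrasts between rough assignment and smooth response have a long history. They underlie regression discontinuity (Hahn et al., 2001), and Datta and Stein (2025) find a sharp smoothness gap for a linear slope under spatial confounding. One of the arguments of Wang and Blei (2019) combines a piecewise constant, perfectly recovered confounder with a differentiable, additively separable outcome.

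Our integral equation has the form of a time-varying communication channel. Kailath (1962) and Bello (1969) argued that such a channel can be identified from one probing signal when its delay–Doppler support has small area. Kozek and Pfander (2005) and Pfander and Walnut (2006) proved this using designed trains of impulses. That theory motivated our approach. Here the probe is the noise density, which must be a product of one-dimensional densities. As a result, small volume is not the right criterion, and it is replaced by a condition on axis-parallel lines.

Generic identification is familiar from work on completeness (Chen et al., 2014; Andrews, 2017). The random series we use are classical (Kahane, 1985). Our argument for uniqueness of the factorization adapts that of Gassiat et al. (2022).

## 3 NOTATION AND PRELIMINARIES

Let $A=(A_1,\dots,A_m)$ be real-valued causes and $Y$ a scalar outcome, which may be discrete.

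**Assumption 1.** There is an unobserved $U\in\mathbb R^m$, with law $\nu$, that blocks all backdoor paths from $A$ to $Y$, and
$$A_j:=U_j+\epsilon_j,\qquad j=1,\dots,m.$$
The $\epsilon_j$ are independent of each other and of $U$, and have bounded positive densities $q_j$.

We write $q(x)=\prod_jq_j(x_j)$. The estimand is
$$P(Y\mid do(A=a))=\int P(Y\mid A=a,U=u)\,\nu(du).\tag{1}$$
Assumption 1 covers every factor model $A=\lambda(Z)+\epsilon$ with confounder $Z$. Indeed, for $U=\lambda(Z)$ we have $A\perp Z\mid U$, so averaging the outcome model over $Z$ given $U$ changes neither the observed nor the intervention distribution.

Let $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $H^s$ be the $L^2$ Sobolev space of order $s\ge0$. Let $\mathcal F_s$ be the space of measurable functions $f(a,u)$ such that
$$\int\|\chi f(\cdot,u)\|_{H^s}^2\,\nu(du)<\infty\quad\text{for every }\chi\in C_c^\infty(\mathbb R^m).$$

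**Definition 1.** An outcome model is *$s$-smooth* if, for every $h\in C_c^\infty(\mathbb R)$, the function $f_h(a,u)=E[h(Y)\mid A=a,U=u]$ is continuous in $a$ and belongs to $\mathcal F_s$.

For binary $Y$, it is enough that $P(Y=1\mid a,u)$ have $\lceil s\rceil$ bounded continuous derivatives in $a$. No regularity in $u$ is required.

**Definition 2.** The pair $(\nu,q)$ is *$s$-identifying* if every $\delta\in\mathcal F_s$ satisfying
$$\int\delta(a,u)\,q(a-u)\,\nu(du)=0\quad\text{for almost every }a\tag{2}$$
vanishes almost everywhere with respect to $da\otimes\nu$.

If two $s$-smooth outcome models give the same law of $(A,Y)$, then each difference $f_h-f_h'$ solves (2). Suppose $(\nu,q)$ is $s$-identifying. Taking a countable determining family of $h$ and using continuity, we find that the two models agree at every $a$, for $\nu$-almost every $u$. Hence (1) is identified at every $a$.

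Throughout, $C$ denotes a finite constant that may change from line to line.

## 4 SHARED CONFOUNDING AND GENERIC NOISE

Informally, a single-cause confounder moves one coordinate of $U$ while the others stay fixed.

**Definition 3.** Confounding is *shared* if $\nu(S)=1$ for a Borel set $S$ that meets every axis-parallel line in a set of length zero. There is a *regular single-cause confounder* if, for some $j$, some open interval $I$, and some nonzero measure $\sigma$,
$$\nu(du)\ \ge\ \mathbf 1_I(u_j)\,du_j\,\sigma(du_{-j}).$$

Confounding is shared whenever each $U_j$ is a function of the other coordinates. Discrete confounders also satisfy the definition. For independent Gaussian $Z_1,Z_2$, the confounder $(Z_1,Z_1)$ is shared. The confounder $(Z_1,Z_1,Z_2)$ has a regular single-cause part, although its support has volume zero.

Next we say what "almost every noise distribution" means. Fix positive Schwartz densities $\rho_1,\dots,\rho_m$, such as Gaussians. Fix $\gamma>1$, and any $\tau>0$ with $2\tau\sum_{k\ge1}k^{-\gamma}<1$. Consider
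$$q_j(x)\propto\rho_j(x)\,r_j(x),\qquad r_j(x)=1+2\tau\sum_{k\ge1}k^{-\gamma}\cos\Big(\frac{2\pi kx}{L_j}+\theta_{j,k}\Big).\tag{3}$$
These densities have $\ell$ continuous derivatives for each $\ell<\gamma-1$. As $\tau\to0$, they converge to $\rho_j$ together with those derivatives.

A statement holds for *almost every $q$* if, for Lebesgue-almost every $L\in(0,\infty)^m$, it holds with probability one when the phases $\theta_{j,k}$ are independent and uniform on $[0,2\pi)$. Corollary 2 gives a version of our result that does not refer to the family (3).

## 5 SHARED CONFOUNDING IS SUFFICIENT

### 5.1 Nonparametric Identification

**Theorem 1.** *Suppose that confounding is shared and $s>m(\gamma+1/2)$. Then $(\nu,q)$ is $s$-identifying for almost every $q$. For each such $q$, the distributions $P(U,A)$ and $P(A,Y)$ determine $P(Y\mid do(A=a))$, at every $a$, among all $s$-smooth outcome models.*

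The exceptional set does not depend on the outcome model, which may be chosen with knowledge of $q$. We begin with an example that illustrates the mechanism. We then prove three supporting propositions, from which the theorem follows.

### 5.2 Example and Setup

Let $U=(Z,Z)$ and $L_1=L_2=2\pi$. For integers $k$ and $l$,
$$e^{i(kA_1+(l-k)A_2)}=e^{ilZ}\,e^{i(k\epsilon_1+(l-k)\epsilon_2)}.$$
Each $k$ gives an observable, noisy copy of the same function $e^{ilZ}$ of the confounder. We would like to use a rescaled copy as a weight on $Y$. This is biased, because $Y$ also depends on the noise through the causes. However, the biases for different $k$ have unrelated phases, so they cancel on averaging. With one cause there would be only one copy, and nothing to average.

For the general argument, let $\mathbb T=\prod_j\mathbb R/L_j\mathbb Z$, and put
$$e_k(x)=\exp\Big(2\pi i\sum_jk_jx_j/L_j\Big).$$
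Let $\rho(x)=\prod_j\rho_j(x_j)$ and $r(x)=\prod_jr_j(x_j)$. Then $r=\sum_{k\in\mathbb Z^m}c_ke_k$, where
$$c_k=\prod_jc_{j,k_j},\qquad c_{j,0}=1,\qquad c_{j,k}=\tau|k|^{-\gamma}e^{i\theta_{j,k}}\quad(k\ne0).$$
Here we set $\theta_{j,-k}=-\theta_{j,k}$ and $\theta_{j,0}=0$.

Given a smooth periodic function $\varphi=\sum_k\varphi_ke_{-k}$, define
$$\Phi=\sum_k\frac{\varphi_k}{c_k}e_{-k},\qquad T_p\varphi=\sum_k\varphi_k\frac{c_{k+p}}{c_k}e_{-k},$$
$$R_s(\varphi)^2=\sum_{p\in\mathbb Z^m\setminus\{0\}}\langle p\rangle^{-2s}\|T_p\varphi\|^2_{L^2(\nu)}.$$

### 5.3 Observable Weights in General

The first proposition says that the observable weight $\Phi(A)$ can stand in for $\varphi(U)$, with error controlled by $R_s(\varphi)$.

Call a closed box *small* if its $j$th side is shorter than $L_j$ for each $j$. For a function $b(a,u)$ that vanishes when $a$ is outside a fixed small box, put
$$b_p(u)=\int b(a,u)e_p(a)\,da,\qquad\|b\|_s^2=\sum_p\langle p\rangle^{2s}\|b_p\|^2_{L^2(\nu)},$$
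$$Hb(a)=\int b(a,u)\,r(a-u)\,\nu(du).$$
Periodic and Euclidean Sobolev norms are equivalent for functions supported in a fixed small box. Thus $\|b\|_s^2$ is comparable to $\int\|b(\cdot,u)\|_{H^s}^2\,\nu(du)$.

**Proposition 1.** *If $\|b\|_s<\infty$, then*
$$\Big|\int\Phi(a)\,Hb(a)\,da-\int b_0\varphi\,d\nu\Big|\le\|b\|_s\,R_s(\varphi).$$

*Proof.* Expanding $r(a-u)$ gives
$$\int e_{-k}(a)Hb(a)\,da=\sum_pc_{k+p}\int b_p\,e_{-p}\,e_{-k}\,d\nu.$$
Multiply by $\varphi_k/c_k$ and sum over $k$. The double sum converges absolutely, because $b$ is integrable and both $\sum|\varphi_k/c_k|$ and $\sum|c_k|$ are finite. We obtain
$$\int\Phi\,Hb\,da=\int b_0\varphi\,d\nu+\sum_{p\ne0}\int b_p\,e_{-p}\,T_p\varphi\,d\nu.$$
Apply Cauchy–Schwarz to the last sum. ∎

### 5.4 Cancellation in General

For nonempty $J\subseteq\{1,\dots,m\}$, let $\mu_J$ be the law on $\mathbb T$ of $U$ after its coordinates in $J$ are replaced by independent uniform variables. Put $\mu=\sum_{J\neq\emptyset}\mu_J$. The next proposition shows that the error of a weight is governed by its size under $\mu$, rather than under $\nu$.

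**Proposition 2.** *Let $\varphi$ be smooth, periodic, and chosen independently of the phases. For $p\ne0$, let $J=\{j:p_j\ne0\}$, so that $c_{k+p}/c_k$ depends on $k$ only through $k_J$. Then*
$$E_\theta|T_p\varphi(u)|^2\le2^m\sum_{k_J}\Big|\frac{c_{k+p}}{c_k}\Big|^2\,\Big|\sum_{k_{J^c}}\varphi_ke_{-k}(u)\Big|^2.\tag{4}$$
*If $s>m(\gamma+1/2)$, then, with $C$ independent of $\varphi$,*
$$E_\theta R_s(\varphi)^2\le C\|\varphi\|^2_{L^2(\mu)}.\tag{5}$$

*Proof.* The modulus of $c_{k+p}/c_k$ is deterministic. Its phase is
$$\sum_{j\in J}(\theta_{j,k_j+p_j}+\theta_{j,-k_j}),$$
an integer linear form in the independent uniform variables $\theta_{j,k}$, $k\ge1$. The exponentials of distinct forms are orthonormal.

For $j\in J$, the indices $k_j+p_j$ and $-k_j$ have nonzero sum, so their two terms cannot cancel. The form therefore determines the unordered pair $\{k_j+p_j,-k_j\}$, which leaves at most two values of $k_j$. Each form thus arises from at most $2^m$ values of $k_J$. Grouping equal forms and applying Cauchy–Schwarz within each group proves (4).

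Since $|c_{j,k}|$ is comparable to $\langle k\rangle^{-\gamma}$, we have $|c_{k+p}/c_k|\le C\langle p\rangle^{m\gamma}$. Insert this in (4), apply Parseval's identity in the coordinates $J$, and integrate against $\nu$. This gives
$$E_\theta\|T_p\varphi\|^2_{L^2(\nu)}\le C\langle p\rangle^{2m\gamma}\|\varphi\|^2_{L^2(\mu_J)}.$$
Finally, $\sum_p\langle p\rangle^{2m\gamma-2s}$ converges when $s>m(\gamma+1/2)$. ∎

### 5.5 From Weights to Identification

**Proposition 3.** *Suppose that confounding is shared. For almost every $L$, the following holds. If, for every $l\in\mathbb Z^m$,*
$$\inf_\varphi\Big(\|\varphi-e_l\|^2_{L^2(\nu)}+E_\theta R_s(\varphi)^2\Big)=0,\tag{6}$$
*where $\varphi$ ranges over deterministic smooth periodic functions, then $(\nu,q)$ is $s$-identifying for almost every $\theta$.*

*Proof.* We first choose $L$ so that reduction modulo $L$ loses no information about $U$. Let $S$ be as in Definition 3. For $n\in\mathbb Z^m\setminus\{0\}$, write $nL=(n_jL_j)_j$. For each $u$, the set $\{L:u-nL\in S\}$ is Lebesgue-null, as one sees by integrating first in a coordinate with $n_j\ne0$. By Fubini's theorem, almost every $L$ satisfies $\nu(S+nL)=0$ for all $n\ne0$. Fix such an $L$. Then
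$$S_0=S\setminus\bigcup_{n\ne0}(S+nL)$$
has full $\nu$-measure, and no two of its points are congruent modulo $L$.

For each $l$, choose functions $\varphi^{l,i}$ that make the expression in (6) at most $2^{-i}$. Then $E_\theta\sum_iR_s(\varphi^{l,i})^2<\infty$. So, almost surely, $R_s(\varphi^{l,i})\to0$ for every $l$. Fix phases in this event.

Now let $\delta\in\mathcal F_s$ solve (2). For smooth $\chi$ supported in a small box, put
$$b(a,u)=\chi(a)\,\delta(a,u)\,\rho(a-u).$$
All derivatives of $\rho$ are bounded, so $\|b\|_s<\infty$. Equation (2) gives $Hb=0$. Applying Proposition 1 to $\varphi^{l,i}$ and letting $i\to\infty$ yields
$$\int b_0\,e_l\,d\nu=0\quad\text{for every }l.$$
By uniqueness of Fourier coefficients, the measure $b_0\nu$ vanishes on every periodic Borel set. Every Borel subset of $S_0$ is the intersection of $S_0$ with its own periodic extension. Hence $b_0=0$ $\nu$-almost everywhere.

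Let $\chi$ range over the rational translates of a sequence of mollifiers supported in small boxes. This family is countable and separates locally integrable functions. Thus, for $\nu$-almost every $u$, the function $\delta(\cdot,u)\rho(\cdot-u)$ vanishes almost everywhere. Since $\rho>0$, so does $\delta(\cdot,u)$. ∎

### 5.6 Proof of Theorem 1

*Proof.* Let $\bar\nu$ be the law of $U$ on $\mathbb T$. Let $\bar S=\bigcup_n(S+nL)$, viewed as a subset of $\mathbb T$. Then $\bar\nu(\bar S)=1$. Every axis-parallel section of $\bar S$ has length zero, so $\mu(\bar S)=0$.

Trigonometric polynomials are dense in $L^2(\bar\nu+\mu)$. Choose a sequence of them converging to $e_l\mathbf 1_{\bar S}$ in this space. It converges to $e_l$ in $L^2(\nu)$ and to zero in $L^2(\mu)$. By (5), condition (6) holds, and Proposition 3 applies. ∎

### 5.7 Unknown Factorizations and Other Noise Families

Theorem 1 takes $P(U,A)$ as given, as does D'Amour's impossibility theorem. For bounded confounders this premise can be removed.

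**Corollary 1.** *Consider all models satisfying Assumption 1 in which $U$ is bounded, each $U_j$ is a measurable function of $U_{-j}$, and the outcome is $s$-smooth, with $s>m(\gamma+1/2)$. Fix any such $\nu$. For almost every $q$, the law of $(A,Y)$ alone identifies the intervention distribution within this class.*

*Proof.* Let $(\nu',q')$ be a competitor with the same law of $A$. We do not assume that $q'$ has the form (3). Let $\Psi,\Psi'$ be the characteristic functions of $U,U'$, and let $\Psi_j,\Psi'_j$ be those of their coordinates. All are entire functions of exponential type.

For real arguments, $\Psi\prod_j\hat q_j=\Psi'\prod_j\hat q_j'$ and $\Psi_j\hat q_j=\Psi_j'\hat q_j'$. Eliminating the noise near the origin and continuing analytically gives
$$\Psi(t)\prod_j\Psi_j'(t_j)=\Psi'(t)\prod_j\Psi_j(t_j),\qquad t\in\mathbb C^m.\tag{7}$$

Fix $z\in\mathbb C$, and write $U_1=G(U_{-1})$. The function $\Psi(z,\cdot)$ is the Fourier transform of the nonzero measure $e^{izG(u_{-1})}P(U_{-1}\in du_{-1})$, so it is not identically zero. The same is true of $\Psi'(z,\cdot)$. Choose $t_{-1}$ at which these two functions and all $\Psi_j(t_j),\Psi'_j(t_j)$ with $j>1$ are nonzero. Then (7) shows that $\Psi_1$ and $\Psi_1'$ vanish to the same order at $z$.

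The same argument applies to each coordinate. By Hadamard's factorization theorem, $\Psi_j'(t)=e^{iv_jt}\Psi_j(t)$, where $v_j=EU_j'-EU_j$. By (7), $U'$ has the law of $U+v$. Since the zeros of $\Psi_j$ are isolated, $\epsilon'$ has the law of $\epsilon-v$. Undoing this translation changes neither the observed nor the intervention distribution, and Theorem 1 applies. ∎

Identification is also generic in the topological sense. Let $\mathcal Q_\ell$ be the set of $m$-tuples of positive densities whose derivatives of orders $0,\dots,\ell$ are continuous and vanish at infinity. Give it the topology of $L^1$ convergence together with uniform convergence of these derivatives. It is a $G_\delta$ subset of a Banach space, and hence a Baire space.

**Corollary 2.** *If confounding is shared and $s>m(\ell+3/2)$, then $(\nu,q)$ is $s$-identifying for a dense $G_\delta$ set of $q\in\mathcal Q_\ell$.*

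*Proof.* Positive Schwartz densities are dense in $\mathcal Q_\ell$. Choose $\gamma>\ell+1$ with $s>m(\gamma+1/2)$, and fix $L$ as in Proposition 3. Letting $\tau\to0$ in (3) shows that identifying densities are dense.

Let $(g_i)$ be a dense sequence in $L^2(da\otimes\nu)$. Let $\mathcal N_{i,M}$ be the set of $q$ for which (2) has a solution supported in $|a|\le M$ with
$$\int\|\delta(\cdot,u)\|_{H^s}^2\,\nu(du)\le1,\qquad\Big|\iint\delta g_i\,da\,d\nu\Big|\ge1/M.$$
Multiplying a solution of (2) by a cutoff in $a$ gives another solution. So the non-identifying set is the countable union of the $\mathcal N_{i,M}$.

Each of these sets is closed. If $q^{(n)}\to q$, the corresponding solutions have a weakly convergent subsequence in $L^2(\nu;H^s)$. The limit satisfies the same constraints. It also solves (2), because $q^{(n)}\to q$ uniformly. ∎

**Remark.** The noise can even be infinitely differentiable. Take Gaussian $\rho_j$, and replace $k^{-\gamma}$ in (3) by $e^{-\sqrt k}$, with $\tau$ small. Suppose each $f_h(\cdot,u)$ extends holomorphically to a complex neighborhood of each compact set, with neighborhood and bound independent of $u$. Then $|c_{k+p}/c_k|\le Ce^{m\sqrt{|p|}}$, while cutoffs of Gevrey order $3/2$ give $|b_p|\le Ce^{-c|p|^{2/3}}$ for some $c>0$. The proof of Theorem 1 applies with $e^{|p|^{3/5}}$ in place of $\langle p\rangle^s$.

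## 6 SINGLE-CAUSE CONFOUNDING PREVENTS IDENTIFICATION

### 6.1 Counterexample Construction

**Theorem 2.** *Suppose there is a regular single-cause confounder. Then, for every $q$ and every $s$, the intervention distribution is not identified among $s$-smooth outcome models, even if $P(U,A)$ is known.*

The following construction will also be used in Section 7.

**Proposition 4.** *Let $\nu_1,\nu_2$ be probability measures with bounded densities $w_1,w_2$ with respect to $\nu$. Suppose that $\nu_i*q=N_0N_i$ for $i=1,2$, where $N_1,N_2$ are bounded, continuous, and locally in $H^s$, and $N_2-N_1$ is not constant. Consider any $s$-smooth binary outcome model with probabilities bounded away from $0$ and $1$. Then another $s$-smooth model has the same observed distribution and different causal contrasts.*

*Proof.* Let $\delta(a,u)=w_1(u)N_2(a)-w_2(u)N_1(a)$. This function is bounded, is continuous in $a$, and belongs to $\mathcal F_s$. Moreover,
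$$\int\delta(a,u)q(a-u)\,\nu(du)=N_0(N_1N_2-N_2N_1)=0,\qquad\int\delta(a,u)\,\nu(du)=N_2-N_1.$$
Add a small multiple of $\delta$ to $P(Y=1\mid a,u)$. ∎

### 6.2 Proof of Theorem 2

*Proof.* Take $j=1$ in Definition 3. Choose distinct smooth densities $\psi_1,\psi_2$ with compact support in $I$, and let $\nu_i$ be the product of $\psi_i(u_1)\,du_1$ with the normalization of $\sigma$. Then $\nu_i*q=N_0N_i$, where $N_0$ depends only on $a_{-1}$ and $N_i(a)=(\psi_i*q_1)(a_1)$ is bounded and infinitely differentiable.

As a function of $a_1$, the difference $N_2-N_1$ is integrable, with Fourier transform $(\hat\psi_2-\hat\psi_1)\hat q_1$. The first factor is a nonzero entire function, and the second is nonzero near the origin. So $N_2-N_1$ is nonzero and integrable, hence not constant. Apply Proposition 4. ∎

### 6.3 A Complete Criterion for Analytic Factor Models

**Corollary 3.** *Let $U=\lambda(Z)$, where $\lambda$ is real analytic on a connected open subset of $\mathbb R^d$, and $Z$ takes values in this set with a positive continuous density. Let $s>m(\gamma+1/2)$, and suppose $P(U,A)$ is known. If no single row of the Jacobian $D\lambda$ lowers its maximal rank when deleted, then the intervention distribution is identified among $s$-smooth models for almost every $q$. Otherwise it is identified for no $q$.*

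*Proof.* Let $d_0$ and $d_j$ be the maximal ranks of $D\lambda$ and $D\lambda_{-j}$. By analyticity, all are attained on an open set $O$ of full measure. Near any point of $O$, the constant rank theorem gives a coordinate box $(x,x')$, with $x\in\mathbb R^{d_j}$, on which $\lambda_{-j}$ is an injective immersion of $x$ alone.

If $d_j=d_0$, then $\partial\lambda_j/\partial x'=0$, so $\lambda_j$ is a function of $\lambda_{-j}$ on the box. Countably many boxes cover $O$. Thus the $\sigma$-compact set $\lambda(O)$ meets each line parallel to axis $j$ in a countable set. When this holds for every $j$, Theorem 1 applies.

If $d_j<d_0$, then $\partial\lambda_j/\partial x'\ne0$, so $\lambda_j$ can replace one component of $x'$ as a local coordinate. On a smaller box in the new coordinates, the density of $Z$ is bounded below and $\lambda_{-j}$ does not depend on the coordinate $\lambda_j$. This gives a regular single-cause confounder, and Theorem 2 applies. ∎

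## 7 THE SMOOTHNESS THRESHOLD FOR LINEAR FACTORS

### 7.1 Setup

The smoothness required by Theorem 1 grows with the number of causes. For linear factor models, the true requirement depends on the number of factors instead.

**Theorem 3.** *Let $U=\Lambda Z$, where $Z\in\mathbb R^d$, $m>d\ge1$, and any $d$ rows of $\Lambda$ are linearly independent. Put*
$$s_*=(d+1)\gamma-\tfrac12.$$

1. *If $s>s_*$, then $(\nu,q)$ is $s$-identifying for almost every $q$.*
2. *If $s<s_*$ and $Z$ has a density bounded away from zero on some ball, then, for every $q$ of the form (3), the intervention distribution is not identified among $s$-smooth models.*

### 7.2 Proof of Identification Above the Threshold

*Proof.* We first reduce to $m=d+1$. The first $d+1$ coordinates of $U$ determine $U$. Write $a=(a',a'')$, with $a'\in\mathbb R^{d+1}$. If $\delta\in\mathcal F_s$ solves (2) and $\chi\in C_c^\infty$, then
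$$\int\chi(a'')\,\delta(a,u)\prod_{j>d+1}q_j(a_j-u_j)\,da''$$
belongs to $\mathcal F_s$ and solves (2) for the first $d+1$ causes. If it vanishes for a countable separating family of $\chi$, then $\delta=0$.

So let $m=d+1$. There is a vector $v$, with no zero entries, such that $v^\top U=0$. In particular, confounding is shared, and it suffices to verify (6). Put $y_j=L_jv_j$, scaling $v$ so that every $|y_j|\ge2$. Extending the notation $e_k$ to real indices, we have $e_{ty}(U)=1$ for all $t$.

For an integer $t$, let $k(t)$ be a nearest point of $\mathbb Z^m$ to $ty$. Fix $\eta>0$. Return times of a torus rotation to a neighborhood of zero have bounded gaps. Hence, for large $K$, the set
$$\mathcal T_K=\{t\in\mathbb Z\cap[K,2K]:|ty-k(t)|<\eta\}$$
has at least $c_\eta K$ elements, where $c_\eta>0$. Given $l$, take
$$\varphi=\frac1{|\mathcal T_K|}\sum_{t\in\mathcal T_K}e_{l-k(t)}.$$
Then $|\varphi(U)-e_l(U)|\le\min(2,C\eta|U|)$. So $\|\varphi-e_l\|_{L^2(\nu)}\to0$ as $\eta\to0$, uniformly in $K$.

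Each coordinate of $k(t)$ is injective in $t$, so the inner sum in (4) has at most one nonzero term. For large $K$, each frequency $k=k(t)-l$ satisfies $K\le|k_j|\le CK$ for all $j$. We split the sum over $p$ in two.

- For $|p|\le K/2$, the ratio $|c_{k+p}/c_k|$ is bounded. Also $\sum_p\langle p\rangle^{-2s}<\infty$, since $s>s_*>m/2$.
- For $|p|>K/2$, we have $\langle p\rangle^{-2s}|c_k|^{-2}\le CK^{2m\gamma-2s}$. Also $\sum_p|c_{k+p}|^2\le C$.

It follows that
$$E_\theta R_s(\varphi)^2\le\frac{C(1+K^{2m\gamma-2s})}{|\mathcal T_K|}\le C_\eta\big(K^{-1}+K^{2(s_*-s)}\big).$$
Letting $K\to\infty$ and then $\eta\to0$ proves (6). ∎

### 7.3 Proof of Non-Identification Below the Threshold

*Proof.* Choose distinct smooth densities $\psi_1,\psi_2$ supported in the ball, and let $\nu_i$ be their images under $\Lambda$. Put $N_0=1$ and $N_i=\nu_i*q$. Then $N_1,N_2$ are bounded, continuous and integrable, and
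$$\hat N_i(\xi)=\hat\psi_i(\Lambda^\top\xi)\prod_j\hat q_j(\xi_j).$$
As in the proof of Theorem 2, $N_2-N_1$ is not constant. By Proposition 4, it remains to show that $N_i\in H^s$.

Since $\hat\rho_j$ decays rapidly, (3) gives $|\hat q_j(\xi_j)|\le C\langle\xi_j\rangle^{-\gamma}$. By symmetry, it suffices to consider the region $|\xi_1|\ge\dots\ge|\xi_m|$. Use $\omega=\Lambda^\top\xi$ and $\xi_{d+1},\dots,\xi_m$ as linear coordinates. In this region $\langle\xi\rangle\le C\langle\omega\rangle\langle\xi_{d+1}\rangle$, so
$$\langle\xi\rangle^{2s}|\hat N_i(\xi)|^2\le C\,\langle\omega\rangle^{2s}|\hat\psi_i(\omega)|^2\,\langle\xi_{d+1}\rangle^{2s-2(d+1)\gamma}\prod_{j>d+1}\langle\xi_j\rangle^{-2\gamma}.$$
The right side is integrable when $s<s_*$. ∎

This proof uses only the upper bound on $\hat q_j$. For Gaussian noise, that bound holds with every $\gamma$, so no finite amount of smoothness gives identification.

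## 8 ESTIMATION AT NEARLY THE PARAMETRIC RATE

### 8.1 Setup

Because identification uses high frequencies, one might expect it to be statistically useless. We now show that the rates are polynomial, and approach $n^{-1/2}$ as smoothness grows.

Let $U=\lambda(Z)$, where $Z$ has a density on $D=[0,1]^d$ that is bounded above and away from zero. Suppose $\lambda$ is infinitely differentiable on $\mathbb R^d$, and that each $\lambda_{-j}$ is injective with injective derivative on $D$.

Fix a compact set $\mathcal A_0$ of interventions, and a closed box $Q$ whose interior contains $\mathcal A_0$ and $\lambda(D)$. Fix periods $L$ for which $Q$ is small. Let $Y\in[0,1]$, and put $F(a,z)=E[Y\mid A=a,Z=z]$. Let $\mathcal C_{s,M}$ be the class of $[0,1]$-valued functions on $Q\times D$ with $C^s$ norm at most $M$.

**Theorem 4.** *There is a constant $C_0$, depending only on $(m,d,\gamma)$, such that the following holds for almost every $\theta$. For every integer $s>2C_0$ and every $M$, there is an estimator $\hat F$, based on the factor model and $n$ independent observations of $(A,Y)$, with*
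$$\sup_{F\in\mathcal C_{s,M}}E\sup_{\mathcal A_0\times D}|\hat F-F|\le C\,n^{-1/2+C_0/s}.$$
*The same bound holds, uniformly on $\mathcal A_0$, for the resulting estimate of $E[Y\mid do(A=a)]=E[F(a,Z)]$. The constant $C$ does not depend on $n$.*

Even without confounding, the exponent must fall short of $1/2$ by a term of order $1/s$ (Stone, 1982). The theorem rests on a stability estimate. Write $g_F(a)=E[F(a,Z)\mid A=a]\,\mathbf 1_Q(a)$ for the observed regression implied by $F$.

### 8.2 Stability

**Proposition 5.** *There is $C_0=C_0(m,d,\gamma)\ge m+d$ such that, for almost every $\theta$, all integers $s>C_0$, and all $F,F'\in\mathcal C_{s,M}$,*
$$\sup_{\mathcal A_0\times D}|F-F'|\le C\,\|g_F-g_{F'}\|_{L^2(P_A)}^{\,1-C_0/s},$$
*where $C$ does not depend on $F,F'$.*

*Proof.* **Step 1: explicit weights.** Let $s_0$ be the least integer exceeding $m(\gamma+1/2)$. Each $\lambda_{-j}$ embeds a neighborhood of $D$. So there are globally smooth maps $\zeta$ and $G_j$ with $\zeta(\lambda(z))=z$ and $G_j(\lambda_{-j}(z))=\lambda_j(z)$ on $D$.

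Choose smooth $[0,1]$-valued cutoffs $\kappa$ and $\beta$. Let $\kappa$ equal one on $\lambda(D)$ and be supported in the interior of $Q$. Let $\beta$ be supported in $[-1,1]$, with $\beta(0)=1$. For $l\in\mathbb Z^d$ and $K\in\{1,2,4,\dots\}$, let $\varphi_{l,K}$ be the periodic extension of
$$\kappa(u)\,e^{il\cdot\zeta(u)}\prod_j\beta\big(K(u_j-G_j(u_{-j}))\big).$$
This function equals $e^{il\cdot z}$ at $u=\lambda(z)$. It is bounded by one, and each axis-parallel section of its support in $\mathbb T$ has length at most $2/K$. So $\|\varphi_{l,K}\|^2_{L^2(\mu)}\le C/K$. By (5),
$$E_\theta\sum_{l,K}K^{1/2}\langle l\rangle^{-2d}R_{s_0}(\varphi_{l,K})^2<\infty.$$
Fix phases for which the sum is finite. Then, for all $l$ and $K$,
$$R_{s_0}(\varphi_{l,K})\le CK^{-1/4}\langle l\rangle^d.$$
Since $|c_k|^{-1}\le C\langle k\rangle^{s_0}$, we also have
$$\|\Phi_{l,K}\|_{L^2(\mathbb T)}\le C\|\varphi_{l,K}\|_{H^{s_0}(\mathbb T)}\le C(K\langle l\rangle)^{s_0}.$$

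**Step 2: an a priori bound.** Let $\chi$ be a real smooth cutoff that equals one on $\mathcal A_0$ and is supported in the interior of $Q$. Put
$$B(a,z)=\chi(a)\,(F-F')(a,z)\,\rho(a-\lambda(z)),\qquad b(a,\lambda(z))=B(a,z),$$
and let $X=\|B\|_{L^2(Q\times D)}$ and $\Delta=\|Hb\|_{L^2}$. The function $Hb$ is a constant multiple of $\chi\,p_A\,(g_F-g_{F'})$, where $p_A$ is the bounded density of $A$. Hence
$$\Delta\le C\|g_F-g_{F'}\|_{L^2(P_A)}.\tag{8}$$

Apply Proposition 1 to $e_p(a)b(a,u)$. Multiplication by $e_p$ leaves $\Delta$ unchanged, and increases $\|b\|_{s_0}$ by a factor of at most $C\langle p\rangle^{s_0}$. Step 1 gives
$$\Big|E\int B(a,Z)\,e_p(a)\,e^{il\cdot Z}\,da\Big|\le C\langle p\rangle^{s_0}\langle l\rangle^{s_0+d}\big(K^{s_0}\Delta+K^{-1/4}\|b\|_{s_0}\big).\tag{9}$$

Let $t=2s_0+2d+m$. Below, Sobolev norms of $B$ are taken in $(a,z)$ on $Q\times D$. Note that $\|b\|_{s_0}\le C\|B\|_{H^t}$. Extend $B$ to $\mathbb T\times(\mathbb R/2\pi\mathbb Z)^d$ with comparable $H^t$ norm. By Cauchy–Schwarz, the Fourier coefficients of the extension satisfy
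$$\sum_{p,l}|B_{p,l}|\,\langle p\rangle^{s_0}\langle l\rangle^{s_0+d}\le C\|B\|_{H^t}.\tag{10}$$
Expand one factor of $B$ in $E\int B(a,Z)^2\,da$, and use (9) and (10). Since the density of $Z$ is bounded below,
$$X^2\le C\|B\|_{H^t}\big(K^{s_0}\Delta+K^{-1/4}\|B\|_{H^t}\big).$$

**Step 3: interpolation.** Set $C_0=(2+8s_0)t$ and $\alpha=t/s$. Since $\|B\|_{H^s}\le C$, Sobolev interpolation gives $\|B\|_{H^t}\le CX^{1-\alpha}$. Therefore
$$X^2\le CK^{s_0}\Delta X^{1-\alpha}+CK^{-1/4}X^{2-2\alpha}.$$
We may assume $X>0$. Choose the least $K\in\{1,2,4,\dots\}$ for which the last term is at most $X^2/2$. Since $X$ is bounded, $K\le CX^{-8\alpha}$. It follows that $X^{1+\alpha+8s_0\alpha}\le C\Delta$. By (10), and because $\Delta$ is bounded,
$$\|B\|_\infty\le CX^{1-\alpha}\le C\Delta^{(1-\alpha)/(1+\alpha+8s_0\alpha)}\le C\Delta^{1-C_0/s}.$$
Finally, $\rho(a-\lambda(z))$ is bounded away from zero on $\mathcal A_0\times D$. The result follows from (8). ∎

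### 8.3 Proof of Theorem 4

*Proof.* We use two standard facts. First, $\mathcal C_{s,M}$ has an $\eta$-net in the supremum norm whose log-cardinality is at most $C\eta^{-(m+d)/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Second, for $[0,1]$-valued responses with regression function $g$, least squares over a finite class $\mathcal G$ of $[0,1]$-valued functions satisfies
$$E\|\hat g-g\|^2_{L^2(P_A)}\le C\Big(\min_{g'\in\mathcal G}\|g'-g\|^2_{L^2(P_A)}+\frac{1+\log|\mathcal G|}{n}\Big)$$
(Györfi et al., 2002, Theorem 7.1).

Take $\eta=n^{-s/(2s+m+d)}$, and let $\hat F$ minimize $\sum_i\big(Y^{(i)}\mathbf 1_Q(A^{(i)})-g_{F'}(A^{(i)})\big)^2$ over $F'$ in the net, where $(A^{(i)},Y^{(i)})$ are the observations. The map $F\mapsto g_F$ does not increase supremum distances, so $E\|g_{\hat F}-g_F\|^2_{L^2(P_A)}\le C\eta^2$. By Proposition 5 and Jensen's inequality, the risk is at most $C\eta^{1-C_0/s}$. Since $C_0\ge m+d$, this is at most $Cn^{-1/2+C_0/s}$. Averaging over $Z$ gives the bound for $E[Y\mid do(A=a)]$. ∎

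## 9 DISCUSSION

### 9.1 Practical Implications

Our results are compatible with D'Amour's theorem. His proof explains the data with an outcome model that ignores $U$. Under the conditions of Theorem 1, that explanation is $s$-smooth only when it is correct. To see this, suppose $E[h(Y)\mid A=a]$ is locally in $H^s$. Its difference from $f_h$ then solves (2), so $f_h$ does not depend on $u$. Any dependence of the outcome on the confounder must therefore appear as a loss of smoothness in the observed regression.

This supports his caution about multi-cause methods as they are usually applied. Fitting a Gaussian factor model discards the features that identify the effect. A factor model can fit the causes well by ordinary standards and still be inadequate for this purpose.

### 9.2 Limitations and Open Problems

The results concern continuous causes with additive noise. They require the outcome to be smoother than the noise by a definite margin, and Theorem 3 shows that such a margin cannot be avoided. Whether it is present is a substantive assumption, and genericity does not guarantee identification for any particular noise distribution. The constants in Theorem 4 may be very large when the noise is nearly Gaussian.

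Three questions remain open here. Theorem 4 takes the factor model as known, and we have not determined the cost of estimating it. The exact threshold is established only for linear factors. Finally, outside analytic factor models, our criterion does not cover single-cause components whose densities are too irregular to satisfy Definition 3.
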